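# ON QUASI-OPTIMAL SHAPE PARAMETERS FOR MESHFREE NUMERICAL DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling and Ye differentiate scattered noisy data with a Gaussian kernel whose Tikhonov parameter is fixed by the noise level, so that only the shape parameter $\theta$ is tuned. We prove that $\theta$ can be chosen from the data almost as well as with knowledge of the exact derivatives. The error is the maximum norm, up to the boundary, of all derivatives of an order $k\ge1$. The $n$ data points have density bounded above and below, the noise level is fixed and known, and our statements hold with probability tending to one as $n\to\infty$. For uniform noise on a Lipschitz domain in $\mathbb R^d$, an error measure without tuning constants selects a kernel whose error is at most $3+o(1)$ times that of the best $\theta\ge1$, for every $C^k$ function. For $C^m$ functions with $m>2k+d$, the factor is $1+o(1)$. For sub-Gaussian noise on a $C^2$ domain with $d\ge2$, a second measure achieves a constant factor on any search set of polylogarithmic size in $[1,n^\gamma]$, $\gamma<1/d$. In contrast, under uniform noise, the rule of Ling and Ye gives divergent derivatives when it is minimized over all $\theta>0$.

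**1. Introduction.** Recovering derivatives from noisy function values is ill-posed, and every stable method must trade resolution against noise. Kernel methods are convenient when the data are scattered [16]. Ling and Ye [11] used Gaussian process regression to fix the Tikhonov parameter at the noise variance, which leaves the shape parameter as the only free quantity. They selected it by minimizing the product of a power function and a native norm, and called the result quasi-optimal. They compared it numerically with the true optimum, the parameter with the smallest maximum error for the data at hand. No bound for this comparison was proved.

Error bounds for derivatives of kernel ridge estimators are given in [12]. The closest result is due to Hou and Li [8]. For random points in a cube, they show that the Gaussian kernel attains the minimax rate of [15] up to logarithms if its shape parameter is chosen from the known smoothness. Shape parameters for interpolation by kernels of finite smoothness are studied in [18]. Comparisons with the best parameter for an individual function are known for the squared error of fitted values [10] and for kernel density estimators [4, 7]. We know of none for the following problem.

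> *Given noisy values of $f\in C^k(\overline\Omega)$ at scattered points, select the shape parameter from the data so that the maximum error of the $k$th derivatives over $\overline\Omega$ is within a constant factor of the smallest error that the same data allow in the searched family of kernels. The factor must not depend on $f$ or on the number of points.*

We solve this problem for Gaussian kernels, a fixed noise level and large sets of evenly spread points. In Section 2, we show that under uniform noise no shape parameter $\theta\ge1$ can cancel its own noise, and deduce that the rule of [11] diverges. In Section 3.1, we treat the uniform noise of [11] on Lipschitz domains and obtain the factors $3+o(1)$ and, for smoother functions, $1+o(1)$. That argument uses the sharp ends of the noise distribution. Section 3.2 dispenses with them and gives a constant factor for sub-Gaussian noise, on $C^2$ domains with $d\ge2$ and for search sets of polylogarithmic size. Its main step is a lower bound for the noise in the boundary layer that matches, including all logarithms, the accuracy with which two estimators can be compared. Section 4 gives convergence rates.

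Several ideas are borrowed from statistics. The factor 3 arises as in minimum distance selection [4, 19]. Minimizing a functional over a confidence set is the device of [5]. Multiscale tests of residuals appear in [3, 6], and the information carried by extreme noise values is exploited in [9].

**2. Kernel-based Estimators and Their Noise.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $k\ge1$ be an integer. Balls are closed, and $|\cdot|$ is the Euclidean norm. The space $C^m(\overline\Omega)$ consists of restrictions of $C^m(\mathbb R^d)$ functions, and
$$|u|_m:=\max\{|\partial_{\mathbf e}^m u(x)|:\ x\in\overline\Omega,\ |\mathbf e|=1\}.$$
This seminorm is equivalent to $\max_{|\alpha|=m}\|D^\alpha u\|_{L^\infty(\Omega)}$.

Let $X=\{x_1,\dots,x_n\}\subset\overline\Omega$ and $h:=c_Xn^{-1/d}$. We assume that every ball of radius $h$ centered in $\overline\Omega$ contains at least one and at most $C_X$ data points, and that data points are at least $n^{-2}$ apart. Quasi-uniform sets qualify, as do Halton points in a box. The data are $\mathbf y=f(X)+\xi$, where the $\xi_j$ are i.i.d. and satisfy one of the following conditions.

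- **(U)** $\xi_j$ is uniform on $[-\delta,\delta]$.
- **(G)** $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=\delta^2/3$, and $\mathbb Ee^{t\xi_j}\le e^{\varsigma^2t^2/2}$ for all real $t$.

Here $\delta,\varsigma>0$ are fixed and known, and (U) is a case of (G). With $K^\theta(x,z)=e^{-\theta^2|x-z|^2}$, $\mathsf A=K^\theta(X,X)$ and $\lambda=\delta^2/3$, the estimator of [11], its residual and its error are
$$s_\theta:=K^\theta(\cdot,X)(\mathsf A+\lambda\mathsf I)^{-1}\mathbf y,\qquad \mathbf r^\theta:=\mathbf y-s_\theta(X),\qquad E(\theta):=|s_\theta-f|_k .$$
We fix $\gamma$ with $1/(2k+d)<\gamma<1/d$ and search in $[1,n^\gamma]$. The left endpoint can be changed by dilating $\Omega$. Put
$$L:=\log n,\qquad \beta:=(1-\gamma d)/2,\qquad \kappa:=(\theta^d/n)^{1/2},$$
so that $n^{-1/2}\le\kappa\le n^{-\beta}$ in the search range.

Throughout, $f\in C^k(\overline\Omega)$ and $\|f\|_\infty\le n$. The function may depend on $n$ unless we call it fixed, and no bound on its derivatives is assumed. The constants $c,C$ may depend on $\Omega,k,c_X,C_X,\delta,\varsigma,\gamma$ and on auxiliary exponents, but not on $n,X,\theta,f$. We write $C_f$ when they depend on $f$. We always take $n$ large enough in terms of the same quantities.

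The native norm of $K^\theta$ on $\mathbb R^d$ satisfies the following [14, 17]:
$$\|g\|_\theta^2=c_d\,\theta^d\!\int|\hat g(\omega)|^2e^{|\omega|^2/4\theta^2}d\omega,\qquad \|(\cdot-z)^\alpha e^{-\theta^2|\cdot-z|^2}\|_\theta^2=\frac{\alpha!}{(2\theta^2)^{|\alpha|}}. \tag{2.1}$$
By the Cauchy–Schwarz inequality and the Gaussian moments, for unit vectors $\mathbf e_i$,
$$|\partial_{\mathbf e_1}\cdots\partial_{\mathbf e_j}g(x)|\le(2\theta)^j\sqrt{j!}\,\|g\|_\theta . \tag{2.2}$$
With probability $1-O(n^{-2})$ we have $\|\xi\|_\infty\le n$, and then
$$|\mathbf y|\le2n^{3/2},\qquad \|s_\theta\|_\theta\le|\mathbf y|/\sqrt\lambda\le Cn^{3/2}\quad\text{for all }\theta>0. \tag{2.3}$$

Markov's inequality gives the following fact.

**(P)** *For each $m$ there is $C_0=C_0(d,m)\ge\sqrt d$ such that a polynomial of degree at most $m$, on a ball of radius $C_0\ell$, has at least half its maximal modulus on some sub-ball of radius $\ell$.*

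For $x\in\overline\Omega$ and $Ch\le\rho\le1$, the set $B(x,\rho)\cap\Omega$ contains a ball of radius $c\rho$. Applying (P) there and counting points, we obtain
$$\max_{B(x,\rho)}|P|^2\le\frac{C}{n\rho^d}\sum_{x_j\in B(x,\rho)}P(x_j)^2\qquad(\deg P\le m). \tag{2.4}$$

If $\Lambda$ evaluates a derivative at a point, then $\Lambda s_\theta=\mathbf w\cdot\mathbf y$, where $\mathbf w=(\mathsf A+\lambda\mathsf I)^{-1}\mathbf k$ and $k_j=\Lambda K^\theta(\cdot,x_j)$. The noisy power function of [11] is
$$\sigma(\Lambda)^2:=\|\Lambda\|^2-\mathbf k\cdot\mathbf w=\Big\|\Lambda-\sum_jw_j\delta_{x_j}\Big\|^2+\lambda|\mathbf w|^2,$$
with norms in the dual of the native space. By the Woodbury identity, $\sigma$ is the norm dual to $(\|g\|_\theta^2+\lambda^{-1}|g(X)|^2)^{1/2}$, and the associated inner product of $\Lambda$ and $\delta_{x_j}$ is $\lambda w_j$. Hence
$$|\Lambda g-\mathbf w\cdot g(X)|\le\sigma(\Lambda)\|g\|_\theta,\qquad\sqrt\lambda\,|\mathbf w|\le\sigma(\Lambda),\qquad\lambda|w_j|\le\sigma(\Lambda)\sigma(\delta_{x_j}). \tag{2.5}$$

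LEMMA 2.1. *Let $\varepsilon>0$, $0\le i\le k$ and $1\le\theta\le n^\gamma$. If $\Lambda g=\partial_{\mathbf e}^ig(x)$ with $x\in\overline\Omega$ and $|\mathbf e|=1$, then $\sigma(\Lambda)\le n^\varepsilon\theta^i\kappa$.*

*Proof.* Suppose that $\|g\|_\theta^2+\lambda^{-1}|g(X)|^2\le1$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $m-1\ge i$. By (2.2) and (2.4),
$$|\Lambda g|=|\Lambda P|\le C\rho^{-i}\big((\theta\rho)^m+(n\rho^d)^{-1/2}\big).$$
Take $\rho=n^{-\varepsilon'}/\theta$ with $\varepsilon'$ small, and then $m\ge1/\varepsilon'$. □

The true optimum is chosen after the noise is drawn, so it might profit from cancellation between bias and noise. The next lemma limits this gain.

LEMMA 2.2. *Assume* (U) *and let $0<\varepsilon<1$. With probability at least $1-Cn^{-2}$,*
$$E(\theta)\ge n^{-1/2-\varepsilon}\min(\theta,n^{1/d})^{k+d/2}\quad\text{for all }\theta\ge1.$$
*In particular, $E(\theta)\ge n^{-\varepsilon}\theta^k\kappa$ on $[1,n^\gamma]$.*

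*Proof.* Fix a ball $B(z,\rho_0)\subset\Omega$ with $\rho_0\le1$, an integer $D\ge14/\varepsilon$, and then a large constant $C_1$. Let $\rho$ be the smallest number $2^{-j}\rho_0$ that is at least $\max(\rho_0/\theta,C_1h)$, and put $B=B(z,\rho)$.

Consider the vectors with entries $v_j=P(x_j)\mathbf 1_B(x_j)$, where $\deg P\le k+D$. By (2.4), they contain a $D$-dimensional subspace $V$, depending only on $\rho$, that is orthogonal to all polynomials of degree less than $k$. For a unit vector $\mathbf v\in V$, (2.4) and Taylor's theorem give
$$\max_B|P|^2\le\frac C{n\rho^d},\qquad|\mathbf v\cdot u(X)|\le C(n\rho^d)^{1/2}\rho^k|u|_k. \tag{2.6}$$
Let $\mathsf S=\mathsf A(\mathsf A+\lambda\mathsf I)^{-1}$, so that $s_\theta(X)=\mathsf S\mathbf y$. We claim that $\mathbf v^T\mathsf S\mathbf v\ge c$.

If $\theta\le1/h$, put $\theta_1=\rho_0/\rho\le\theta$, $g=Pe^{-\theta_1^2|\cdot-z|^2}$ and $\mathbf g=g(X)$. Then $\mathbf v\cdot\mathbf g\ge e^{-1}$ and $|\mathbf g|\le C$. By (2.1),
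$$\mathbf g^T\mathsf A^{-1}\mathbf g\le\|g\|_\theta^2\le(\theta/\theta_1)^d\|g\|_{\theta_1}^2\le C\theta^d/n\le C.$$
Since $\mathsf S^{-1}=\mathsf I+\lambda\mathsf A^{-1}$, the claim follows from $(\mathbf v\cdot\mathbf g)^2\le(\mathbf v^T\mathsf S\mathbf v)(\mathbf g^T\mathsf S^{-1}\mathbf g)$.

If $\theta\ge1/h$, then $\sum_j\mathsf A_{ij}(1+|x_i-x_j|^2/h^2)\le C$. For $x_i,x_j\in B$ we have
$$v_iv_j\ge-\tfrac14(v_i-v_j)^2\ge-C|x_i-x_j|^2/(n\rho^{d+2}).$$
Thus $\mathbf v^T\mathsf A\mathbf v\ge1-C(h/\rho)^2\ge\frac12$ if $C_1$ is large. The claim follows from $\mathsf S\ge\mathsf A/(\|\mathsf A\|+\lambda)$.

Let the columns of $\mathsf V$ be an orthonormal basis of $V$. The singular values of $\mathsf{SV}$ are at least $c$, and $\mathsf V^T(s_\theta-f)(X)$ is a deterministic translate of $(\mathsf{SV})^T\xi$. By [13], an orthogonal projection of $\xi$ onto a $D$-dimensional subspace has density at most $(C/\delta)^D$. So for each $\theta$,
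$$\mathbb P\big(|\mathsf V^T(s_\theta-f)(X)|\le2n^{-\varepsilon/2}\big)\le Cn^{-\varepsilon D/2}\le Cn^{-7}.$$
The entries of $\mathsf A$ lie in $[0,1]$ and are nonincreasing in $\theta$. Hence $[1,\infty)$ splits into at most $Cn^5$ intervals on which $\rho$ is constant and $\mathsf A$ varies by at most $n^{-3}$ in norm. On each interval, $\mathsf S\mathbf y$ varies by at most $Cn^{-3/2}$. A union bound gives $|\mathsf V^T(s_\theta-f)(X)|\ge n^{-\varepsilon/2}$ for all $\theta\ge1$, and (2.6) finishes the proof. □

For a multi-index with $|\alpha|=k$, the rule [11, (4.4)] minimizes
$$F(\theta):=\sup_{x\in\overline\Omega}\sigma(\delta_x\circ D^\alpha)^2\ \mathbf y^T\mathsf A^{-1}\mathbf y$$
over $\theta>0$. The experiments in [11], which use a fixed finite search set, suggest that more data can do harm. For the unrestricted rule this always happens.

THEOREM 2.3. *Assume* (U) *and let $\varepsilon>0$. With probability at least $1-Cn^{-2}$, every minimizer $\theta$ of $F$ on $(0,\infty)$ satisfies $E(\theta)\ge n^{k/d-\varepsilon}$.*

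*Proof.* Let $m>k$. Choose a unit vector $\mathbf v$ that is supported on the data points of a ball of radius $Ch$ and is orthogonal to polynomials of degree less than $m$. By the density bound with $D=1$, we have $|\mathbf v\cdot\mathbf y|\ge n^{-2}$ with probability $1-O(n^{-2})$. Taylor's theorem and (2.2), applied to the kernel interpolant of $\mathbf y$, give
$$|\mathbf v\cdot\mathbf y|\le C(\theta h)^m(\mathbf y^T\mathsf A^{-1}\mathbf y)^{1/2}.$$
Also $\sigma(\Lambda)^2\ge\|\Lambda\|^2/(1+n/\lambda)$, because $|g(X)|^2\le n\|g\|_\theta^2$. Hence $F(\theta)\ge cn^{-5}\theta^{2k}(\theta h)^{-2m}$.

For small $\varepsilon'>0$ and $0<\theta\le n^{1/d-\varepsilon'}$, this is at least $cn^{2m\varepsilon'-5}$. At $\theta=n^3$ we have $\mathsf A\ge\mathsf I/2$ and $F\le Cn^{6k+3}$. If $m$ is large, every minimizer therefore exceeds $n^{1/d-\varepsilon'}$. Now apply Lemma 2.2. □

**3. Identifying Quasi-optimal Kernels.** We replace $F$ by measures that look for evidence of error in the residual.

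**3.1. Uniform Noise.** Let $\mathcal C:=\{g\in C^k(\overline\Omega):\|g(X)-\mathbf y\|_\infty\le\delta\}$, and define
$$\eta(\theta):=\inf_{g\in\mathcal C}|s_\theta-g|_k. \tag{3.1}$$
This is the value of a convex problem that involves only the data, and it is continuous in $\theta$. Since $f\in\mathcal C$, we always have $\eta\le E$.

For the gradient ($k=1$) on a convex domain there is a closed formula:
$$\eta(\theta)=\max_{i\ne j}\frac{(|r_i^\theta-r_j^\theta|-2\delta)_+}{|x_i-x_j|}. \tag{3.2}$$
Indeed, the right side, say $\eta_0$, is a lower bound by the mean value theorem. Conversely, $\min_j(r^\theta_j+\delta+\eta_0|\cdot-x_j|)$ is $\eta_0$-Lipschitz and lies within $\delta$ of $\mathbf r^\theta$ on $X$. It can be mollified and corrected at the data points with an arbitrarily small increase of the Lipschitz constant.

The following lemma says that a difference $g-f$ with $g\in\mathcal C$ cannot conceal a smooth function.

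LEMMA 3.1. *Assume* (U), *and let $\varepsilon>0$ and $m'>k$. With probability at least $1-Cn^{-2}$, for all $g\in\mathcal C$, $p\in C^{m'}(\overline\Omega)$ and $n^{3\varepsilon-1/d}\le r\le n^{-\varepsilon}$,*
$$|p|_k\le|p-(g-f)|_k+Cn^{-\varepsilon}\big(|p|_k+|g-f|_k\big)+Cr^{m'-k}|p|_{m'}+\frac{CLn^{(k+2d)\varepsilon}}{nr^{k+d}}. \tag{3.3}$$

*Proof.* Consider the $O(n)$ dyadic cubes with side between $h$ and $1$ that contain data points. If such a cube contains $n'$ points, then with probability at least $1-2n^{-3}$ it contains points $x_i,x_j$ with
$$\xi_i\ge\delta-6\delta L/n',\qquad\xi_j\le-\delta+6\delta L/n'.$$
Assume this for all the cubes, and put $u=f-g$. From $|u(x_l)+\xi_l|\le\delta$ for all $l$, we get $u(x_i)\le6\delta L/n'$ and $u(x_j)\ge-6\delta L/n'$.

Set $\ell=n^{-2\varepsilon}r$, which is much larger than $h$. By continuity, every ball of radius $\ell$ in $\Omega$ contains a point where $|u|\le CL/(n\ell^d)$. If $B(z,C_0\ell)\subset\Omega$, we apply (P) to the Taylor polynomial of $u$ at $z$ of degree $k-1$ and obtain
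$$|u(z)|\le C\ell^k|u|_k+CL/(n\ell^d). \tag{3.4}$$

Put $\rho=n^{-\varepsilon}r$, and take $x\in\overline\Omega$ and $|\mathbf e|=1$. An interior cone at $x$ contains a ball $B(x',2c\rho)$ within distance $\rho$ of $x$. Let $\phi\ge0$ be a standard mollifier supported in $B(x',c\rho)$. Integration by parts gives
$$|\partial_{\mathbf e}^kp(x)|\le C\rho|p|_{k+1}+\Big|\int\phi\,\partial_{\mathbf e}^k(p+u)\Big|+\Big|\int u\,\partial_{\mathbf e}^k\phi\Big|.$$
The middle term is at most $|p+u|_k$. The last is at most $C\rho^{-k}$ times the right side of (3.4). For the first, Taylor expansion on interior cones of size $r$ gives
$$|p|_{k+1}\le C\big(r^{-1}|p|_k+r^{m'-k-1}|p|_{m'}\big).$$
These three bounds yield (3.3). □

THEOREM 3.2. *Assume* (U). *Let $\hat\theta$ minimize $\eta$ on $[1,n^\gamma]$, and let $E_*$ be the minimum of $E$ there. There is $\varepsilon>0$ such that, for every $f\in C^k(\overline\Omega)$ with $\|f\|_\infty\le n$, with probability at least $1-Cn^{-2}$,*
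$$\eta(\theta)\le E(\theta)\le(1+Cn^{-\varepsilon})\big(\eta(\theta)+2E_*\big)\quad\text{for all }\theta\in[1,n^\gamma], \tag{3.5}$$
*and therefore*
$$E(\hat\theta)\le(3+Cn^{-\varepsilon})\,E_*.$$
*If $f$ is fixed and $n$ is large in terms of $f$, then $E_*=\inf_{\theta\ge1}E(\theta)$ on the same event.*

*Proof.* Choose $\varepsilon>0$ with $(2k+3d+3)\varepsilon\le\beta$ and $3\varepsilon<\gamma(k+d/2)-1/2$, and choose $m'\ge k+3/\varepsilon$. We work on the events of Lemmas 2.2 and 3.1.

Let $1\le\theta'\le\theta\le n^\gamma$ and $r=n^{-\varepsilon}/\theta$. This radius is admissible in (3.3), since $4\varepsilon\le2\beta/d=1/d-\gamma$. By (2.2), (2.3) and Lemma 2.2,
$$r^{m'-k}|s_{\theta'}|_{m'}+\frac{Ln^{(k+2d)\varepsilon}}{nr^{k+d}}\le C\theta^kn^{-3/2}+Ln^{(2k+3d)\varepsilon}\theta^k\kappa^2\le Cn^{-\varepsilon}E(\theta). \tag{3.6}$$

Now let $E(\theta_*)=E_*$ and let $\theta$ be arbitrary in the search range. Apply (3.3) to $p=s_\theta-s_{\theta_*}$ with $r=n^{-\varepsilon}/\max(\theta,\theta_*)$, and let $g$ run through a minimizing sequence for $\eta(\theta)$. We have $p-(g-f)=(s_\theta-g)+(f-s_{\theta_*})$. Both $|p|_k$ and $\limsup|g-f|_k$ are at most $2E(\theta)$. Using (3.6) at $\max(\theta,\theta_*)$, we get
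$$E(\theta)\le|p|_k+E_*\le\eta(\theta)+2E_*+Cn^{-\varepsilon}E(\theta).$$
This proves (3.5). The bound for $\hat\theta$ follows from $\eta(\hat\theta)\le\eta(\theta_*)\le E_*$.

For fixed $f$, (2.5) and Lemma 2.1 give $E(1)\le C_fn^\varepsilon$. Lemma 2.2 gives $E(\theta)\ge n^{2\varepsilon}$ for $\theta\ge n^\gamma$. This proves the last statement. □

For smoother functions, which include the test functions of [11], the measure reproduces the whole error curve on the search range.

THEOREM 3.3. *Assume* (U), *and let $f\in C^m(\overline\Omega)$ be fixed, where $m>2k+d$ is an integer. There is $\varepsilon>0$ such that, for large $n$ and with probability at least $1-Cn^{-2}$,*
$$\eta(\theta)\le E(\theta)\le(1+C_fn^{-\varepsilon})\,\eta(\theta)\quad\text{for all }\theta\in[1,n^\gamma].$$
*Consequently $E(\hat\theta)\le(1+C_fn^{-\varepsilon})\inf_{\theta\ge1}E(\theta)$.*

*Proof.* Take $\varepsilon$ and $m'\ge m$ as in the preceding proof, and put $r_*=n^{-1/(m+d)}$. Mollify an extension of $f$ at scale $r_*$ with a kernel that reproduces polynomials of degree less than $m$. The result $f_*$ satisfies
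$$|f-f_*|_k\le C_fr_*^{m-k},\qquad|f_*|_{m'}\le C_fr_*^{m-m'}.$$
Apply (3.3) to $p=s_\theta-f_*$ with $r=\min(n^{-\varepsilon}/\theta,r_*)$, which is admissible for small $\varepsilon$. By (3.6) and the identity $1/(nr_*^{k+d})=r_*^{m-k}$,
$$E(\theta)\le\eta(\theta)+Cn^{-\varepsilon}E(\theta)+C_fLn^{(k+2d)\varepsilon}n^{-(m-k)/(m+d)}.$$
We have $(m-k)/(m+d)>1/2$ and $E(\theta)\ge n^{-1/2-\varepsilon}$. For small $\varepsilon$, the last term is therefore at most $C_fn^{-\varepsilon}E(\theta)$. The conclusion for $\hat\theta$ follows as in Theorem 3.2. □

**3.2. Sub-Gaussian Noise.** In this subsection we assume (G), $d\ge2$, and that $\partial\Omega$ is $C^2$. Then $\Omega$ satisfies the interior and exterior ball conditions with some radius $R_0\le1$. We can no longer afford to lose powers of $n^\varepsilon$, or even of $L$. For $1\le\theta\le n^\gamma$, define
$$r:=\min\Big(1,\frac{\sqrt L}\theta\Big),\qquad\chi:=\frac{eL}{(\theta r)^2},\qquad N:=\frac L{\log\chi},\qquad t:=\frac rN,\qquad b:=\frac r{N^2},$$
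$$\nu_0:=b^{-k}(nbt^{d-1})^{-1/2},\qquad\nu(\theta):=\nu_0\sqrt{\log(1/b)}.$$
As we shall see, $s_\theta$ behaves like a polynomial of degree about $N$ on balls of radius $r$. The lengths $t$ and $b$ are its resolutions along and across the boundary. Note that
$$\chi\ge e,\quad\frac L{\log(eL)}\le N\le L,\quad t^2\le b\le t\le\frac1\theta,\quad n^{-\gamma}L^{-2}\le b\le\frac1L,\quad\nu_0\ge\theta^k\kappa. \tag{3.7}$$

We first turn data vectors into functions. Tile $\mathbb R^d$ by cubes of side $h$, and take $C_0=C_0(d,k)$ from (P). Let $\Omega_h$ be the union of the cubes whose center $z$ satisfies $B(z,C_0h)\subset\Omega$. On such a cube, let $Q\mathbf u$ be the least squares polynomial of degree less than $k$ for the entries of $\mathbf u\in\mathbb R^n$ in $B(z,C_0h)$. By (P) and the bound on the number of points in a ball,
$$\|Q\mathbf u\|_{L^2(\Omega_h)}\le Cn^{-1/2}|\mathbf u|,\qquad\|Q(u(X))-u\|_{L^\infty(\Omega_h)}\le Ch^k|u|_k .$$

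Fix a smooth probability density $\phi$ supported in the unit ball $\mathbb B$. For each $j\ge1$ with $2^{-j}\ge h$, consider the ellipsoids $B=z+\mathsf T\mathbb B\subset\Omega_h$ for which $z$ and $\mathsf T$ have entries in $2^{-j}\mathbb Z$ and $\|\mathsf T^{-1}\|\le2^j$. There are at most $C2^{j(d^2+d)}$ such pairs $(z,\mathsf T)$. Put $\phi_B=|\det\mathsf T|^{-1}\phi(\mathsf T^{-1}(\cdot-z))$. For each $|\alpha|=k$, define a *probe* $\mathbf v\in\mathbb R^n$ and its threshold by
$$\mathbf v\cdot\mathbf u:=(-1)^k\!\int Q\mathbf u\ D^\alpha\phi_B,\qquad\tau_{\mathbf v}:=\varsigma|\mathbf v|\sqrt{2(d^2+d)j+2\log L}.$$
The bounds for $Q$ give
$$\Big|\mathbf v\cdot u(X)-\int\phi_BD^\alpha u\Big|\le C(2^jh)^k|u|_k,\qquad|\mathbf v|\le C2^{jk}(n\operatorname{vol}B)^{-1/2}. \tag{3.8}$$
Our second error measure is the finite expression
$$\eta^\sharp(\theta):=\nu(\theta)+\max_{\mathbf v}\big(|\mathbf v\cdot\mathbf r^\theta|-\tau_{\mathbf v}\big)_+ . \tag{3.9}$$

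LEMMA 3.4. *If* (2.3) *holds and $1\le\theta'\le\theta\le n^\gamma$, then $|s_\theta-s_{\theta'}|_k\le C(\eta^\sharp(\theta)+\eta^\sharp(\theta'))$.*

*Proof.* All scales refer to $\theta$. Let $J=\lceil44N\rceil$. Since $\log\chi\le2\sqrt\chi/e$, we have $8e(\theta r)^2/J\le\chi^{-1/2}$. By (2.2) and (2.3), on a ball of radius at most $r$, each $k$th derivative of $s_\theta$ or $s_{\theta'}$ differs from a polynomial of degree less than $J$ by at most
$$Cn^{3/2}\theta^k\big(8e(\theta r)^2/J\big)^{J/2}\le Cn^{3/2}\theta^k\chi^{-11N}\le\theta^kn^{-9}. \tag{3.10}$$
Put $p=s_\theta-s_{\theta'}$, and choose $x_0\in\overline\Omega$ and $|\alpha|=k$ with $|D^\alpha p(x_0)|\ge c|p|_k$. Some ball in $\overline\Omega$ of radius $R_0r$ contains $x_0$. On this ball, $|D^\alpha p-P|\le\nu(\theta)$ for a polynomial $P$ of degree less than $J$. Changing signs if necessary, we assume that $\max P=\max|P|$ there.

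Rescale the ball to $\mathbb B$, and lift it to the unit sphere of $\mathbb R^{d+1}$ by $x\mapsto(x,\sqrt{1-|x|^2})$. By Bernstein's inequality on great circles, $P\ge\frac12\max P$ within geodesic distance $1/(2J)$ of a lifted maximizer. Within distance $1/(4J)$ of that maximizer there is a point $(x',H)$ with $H\ge1/(5J)$.

If $|\mathbf a|\le1/(200J)$ and $|\mathbf a\cdot x'|\le1/(200J^2)$, then $\big||x'+\mathbf a|^2-|x'|^2\big|\le3/(200J^2)$. So $x'+\mathbf a\in\mathbb B$, its height differs from $H$ by at most $15/(200J)$, and its lift is within geodesic distance $1/(4J)$ of $(x',H)$.

In the original coordinates, we have found an ellipsoid in $\overline\Omega$ on which $D^\alpha p\ge c|p|_k-2\nu(\theta)$. One of its semi-axes is comparable to $b$ and the others are comparable to $t$. Halve it, and round its center and matrix to $2^{-j}\mathbb Z$, where $2^{-j}$ is comparable to a sufficiently small multiple of $b$. Since $h=o(b)$, this gives an admissible ellipsoid inside the original one, with comparable volume. By (3.7) and (3.8), its probe satisfies
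$$|\mathbf v\cdot p(X)|\ge c|p|_k-2\nu(\theta),\qquad\tau_{\mathbf v}\le C\nu(\theta).$$
On the other hand, $p(X)=\mathbf r^{\theta'}-\mathbf r^\theta$ gives $|\mathbf v\cdot p(X)|\le\eta^\sharp(\theta)+\eta^\sharp(\theta')+2\tau_{\mathbf v}$. The lemma follows because $\nu\le\eta^\sharp$. □

It remains to show that the penalty $\nu$ is dominated by the true error, whatever the bias may be.

LEMMA 3.5. *For each $\theta\in[1,n^\gamma]$, we have $\mathbb P\big(E(\theta)\le c\,\nu(\theta)\big)\le C\exp(-L^c)$.*

*Proof. Step 1: a native function concentrated at a boundary point.* Let $z\in\partial\Omega$ have inner normal $\mathbf e$. Put $\Delta=\max(1,\operatorname{diam}\Omega)$ and
$$\zeta=\frac{x-z}{\Delta r},\qquad\varrho(x)=\frac12\Big(\frac{R_0}\Delta\,\zeta\cdot\mathbf e+|\zeta|^2\Big).$$
The exterior ball condition says that $(x-z)\cdot\mathbf e\ge-|x-z|^2/(2R_0)$ on $\overline\Omega$. Hence $\varrho\ge|\zeta|^2/4$ there, and so $\varrho\ge c(|\zeta\cdot\mathbf e|+|\zeta|^2)$. Also $\varrho\le1$ when $|\zeta|\le1$.

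Let $a=k+d$ and $M=\lfloor\mu N\rfloor$, where $\mu$ is defined by $a\mu(1+\log6d)=\beta/8$. With $T_M$ the Chebyshev polynomial, consider the Fejér polynomial
$$q(u)=\frac{1-T_M(1-2u)}{2M^2u}=\prod_{i=1}^{M-1}\Big(1-\frac u{\sin^2(i\pi/M)}\Big).$$
On $[0,1]$ it satisfies $0\le q\le\min(1,(M^2u)^{-1})$, and $|q^{(i)}|\le CM^{2i}$ for $i\le k$ by Markov's inequality. Define
$$G(x)=(-1)^kq(\varrho(x))^ae^{-\theta^2|x-z|^2},\qquad\Upsilon(x)=1+\frac{|(x-z)\cdot\mathbf e|}b+\frac{|x-z|^2}{t^2}.$$
We claim that
$$\|G\|_\theta\le n^{\beta/8},\qquad\partial_{\mathbf e}^kG(z)\ge cb^{-k},\qquad|D^\alpha G|\le Cb^{-|\alpha|}\Upsilon^{-d}\ \text{ on }\overline\Omega\ \ (|\alpha|\le k). \tag{3.11}$$

The absolute values of the coefficients of $q$ sum to $q(-1)\le6^M$. Thus $q(\varrho)^a$ is a polynomial in $\zeta$ of degree at most $2aM\le L$, with absolute coefficient sum at most $(6d)^{aM}$. By (2.1), each of its monomials times the Gaussian has norm at most $\chi^{aM}$. Since $\chi\ge e$ and $\chi^N=n$, the first bound follows.

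All roots of $q^a$ are positive, and $\sin^2(\pi/M)$ has multiplicity at least $k$. Hence $(-1)^k(q^a)^{(k)}(0)\ge(M/\pi)^{2k}$. This term contributes at least $cM^{2k}r^{-k}$ to $\partial_{\mathbf e}^kG(z)$. The other terms are $O(M^{2k-2}\sqrt L\,r^{-k})$, because $\theta r\le\sqrt L=o(M^2)$. This gives the second bound.

For $|\zeta|\le1$ we have $q(\varrho)\le C/\Upsilon$. In Leibniz' rule, each differentiation costs at most $C/b$, and at least $d$ factors $q(\varrho)$ remain undifferentiated. This gives the third bound there. If $x\in\overline\Omega$ has $|\zeta|>1$, then $r<1$, $\theta r=\sqrt L$ and $N=L$. In that case
$$|D^\alpha G|\le C(L|\zeta|/r)^{|\alpha|}(6d|\zeta|^2)^{aM}e^{-L|\zeta|^2}\le Cb^{-|\alpha|}n^{-|\zeta|^2/2},$$
while $\Upsilon\le CL^2|\zeta|^2$. This proves (3.11).

*Step 2: many boundary points.* Put $D=\lfloor t^{-\beta/16}\rfloor$, so that $L^c\le D\le n^{\beta/16}$. Since $d\ge2$, there are boundary points $z_1,\dots,z_D$ at mutual distances at least $\sqrt t$. Let $G_i,\Upsilon_i$ belong to $z_i$. Let $\Lambda_i$ be the $k$th inner normal derivative at $z_i$, and let its weight vector $\mathbf w_i$ be the $i$th column of $\mathsf W$.

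For $i\ne j$ we have $\Upsilon_j(z_i)\ge1/t$, and $\max(\Upsilon_i,\Upsilon_j)\ge1/(4t)$ everywhere. Since $h\le b$ and $d>(d+1)/2$, comparison with an integral gives $\sum_{x\in X}\Upsilon_i(x)^{-d}\le Cnbt^{d-1}$. By (3.11),
$$|G_i(X)|^2\le Cnbt^{d-1},\qquad|G_i(X)\cdot G_j(X)|\le Ct^d\,nbt^{d-1},\qquad|\Lambda_iG_j|\le Ct^db^{-k}.$$
As $Dt^d\to0$, every $g=\sum c_iG_i$ with $|\mathbf c|=1$ satisfies
$$\sum_ic_i\Lambda_ig\ge cb^{-k},\qquad|g(X)|^2\le Cnbt^{d-1}.$$
By (2.5) and Lemma 2.1 with $\varepsilon=\beta/4$,
$$\Big|\sum_ic_i\Lambda_ig-\mathsf W\mathbf c\cdot g(X)\Big|\le D\theta^kn^{-3\beta/4}n^{\beta/8}=o(b^{-k}).$$
The Cauchy–Schwarz inequality now gives the first of the following bounds. The second follows from (2.5), Lemma 2.1 and (3.7).
$$\mathsf W^T\mathsf W\ge c\nu_0^2\,\mathsf I,\qquad\max_{i,j}|\mathsf W_{ji}|\le Cn^{\beta/2}\theta^k\kappa^2\le C\nu_0n^{-\beta/2}. \tag{3.12}$$

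*Step 3: anti-concentration.* We have $E(\theta)\ge\|\mathsf W^T\xi-\mathbf m\|_\infty$ for a deterministic vector $\mathbf m$. We use Bentkus' theorem [1]. If $Y_j\in\mathbb R^D$ are independent and centered, and their sum has invertible covariance $\Sigma$, then on convex sets the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $CD^{1/4}\sum_j\mathbb E|\Sigma^{-1/2}Y_j|^3$.

Let $Y_j$ be $\xi_j$ times the $j$th row of $\mathsf W$. Then $\Sigma=\lambda\mathsf W^T\mathsf W$ and $\sum_j\mathbb E|\Sigma^{-1/2}Y_j|^2=D$. By (3.12), the difference is at most $CD^{7/4}n^{-\beta/2}\le Cn^{-\beta/4}$.

Again by (3.12), a vector with law $\mathcal N(0,\Sigma)$ is the sum of $c_1\nu_0Z$ and an independent vector, where $Z$ is standard normal and $c_1>0$ is a constant. It therefore lies in a given cube of half-width $\frac12c_1\nu_0\sqrt{\log D}$ with probability at most
$$\mathbb P\big(|Z_1|\le\tfrac12\sqrt{\log D}\big)^D\le(1-D^{-1/2})^D\le e^{-\sqrt D}.$$
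Finally, $\log D\ge c\log(1/b)$ by (3.7). □

THEOREM 3.6. *Assume* (G), *$d\ge2$, and that $\partial\Omega$ is $C^2$. Let $\Theta\subset[1,n^\gamma]$ be a deterministic set with at most $(\log n)^{A_0}$ elements, where $A_0$ is fixed, and let $\theta^\sharp$ minimize $\eta^\sharp$ on $\Theta$. For every $f\in C^k(\overline\Omega)$ with $\|f\|_\infty\le n$, with probability at least $1-C/\log n$,*
$$E(\theta^\sharp)\le C\min_{\theta\in\Theta}E(\theta).$$

*Proof.* The probability that $|\mathbf v\cdot\xi|>\tau_{\mathbf v}$ for some probe is at most
$$CL^{-1}\sum_{j\ge1}(2/e)^{j(d^2+d)}\le C/L.$$
Outside this event, (3.8) gives $\eta^\sharp\le\nu+CE$. By Lemma 3.5 and a union bound, we may also assume that $\nu\le CE$ on $\Theta$, and that (2.3) holds. If $\theta_*$ minimizes $E$ on $\Theta$, Lemma 3.4 gives
$$E(\theta^\sharp)\le E(\theta_*)+C\big(\eta^\sharp(\theta^\sharp)+\eta^\sharp(\theta_*)\big)\le E(\theta_*)+2C\eta^\sharp(\theta_*)\le CE(\theta_*).\qquad\square$$

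**4. Accuracy of the Optimal Kernel.** We now estimate the error with which we have been comparing. The upper bound is a counterpart of [8, Theorem 7.1] for deterministic points in a Lipschitz domain, with $n^\varepsilon$ in place of logarithms.

THEOREM 4.1. *Assume* (G). *Let $f\in C^m(\overline\Omega)$ be fixed, where $m>k$ is an integer, and let $\varepsilon>0$. If $\frac12\le\theta n^{-1/(2m+d)}\le1$, then for large $n$ we have $E(\theta)\le n^{\varepsilon-(m-k)/(2m+d)}$ with probability at least $1-Cn^{-2}$.*

*Proof.* We localize the weights by the conjugation method of [2]. Let $|\mathbf a|=\theta/\sqrt L$, $\mathsf G=\operatorname{diag}(e^{\mathbf a\cdot x_j})$ and $\omega\sim\mathcal N(0,2\theta^2\mathsf I)$. Completing the square gives, for real $\mathbf v$,
$$\mathbf v^T\mathsf{GAG}^{-1}\mathbf v=e^{1/(4L)}\,\mathbb E\Big[\Big|\sum_jv_je^{i\omega\cdot x_j}\Big|^2\cos\frac{\mathbf a\cdot\omega}{2\theta^2}\Big]\ge-\frac Cn|\mathbf v|^2,$$
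because the cosine is negative with probability at most $2n^{-\pi^2/4}$. Hence $\|\mathsf G(\mathsf A+\lambda\mathsf I)^{-1}\mathsf G^{-1}\|\le2/\lambda$. Varying the direction of $\mathbf a$, we get
$$|(\mathsf A+\lambda\mathsf I)^{-1}_{ij}|\le Ce^{-\theta|x_i-x_j|/\sqrt L}.$$
The weights of $\Lambda g=\partial^k_{\mathbf e}g(x)$ therefore satisfy $|w_j|\le Cn\theta^ke^{-\theta|x-x_j|/\sqrt L}$. Outside $B(x,R)$, where $R=L^2/\theta$, they are smaller than every negative power of $n$.

Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $m-1$, and take $\varepsilon'>0$ small. Let $\psi$ be a Schwartz function with spectrum in $\mathbb B$ such that $\psi-1$ vanishes to sufficiently high order at $0$. Put $g=P\,\psi(n^{-\varepsilon'}\theta(\cdot-x))$. Then $\Lambda g=\Lambda f$, $|g|\le C_f$, and $|f-g|\le C_fR^m$ on $B(x,R)\cap\overline\Omega$. By (2.1), $\|g\|_\theta\le C_fn^{\varepsilon'd/2}$. Now (2.5) and Lemma 2.1 give
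$$|\Lambda f-\mathbf w\cdot f(X)|\le C_fn^{\varepsilon'}\theta^k\kappa\big(n^{\varepsilon'd/2}+(nR^d)^{1/2}R^m\big).$$
Here $(nR^d)^{1/2}R^m\le CL^{2m+d}$ and $\theta^k\kappa\le n^{-(m-k)/(2m+d)}$.

For the noise, a union bound gives $|\mathbf w\cdot\xi|\le C\sqrt L\,n^{\varepsilon'}\theta^k\kappa$ on a net of pairs $(x,\mathbf e)$ of polynomial size. The bound extends to all pairs by (2.2) and (2.3) with $f=0$. □

Thus $\hat\theta$ attains the rate $n^{\varepsilon-(m-k)/(2m+d)}$ for every integer $m>k$, without knowledge of $m$. Under the assumptions of Theorem 3.6, so does $\theta^\sharp$ if $\Theta$ contains the powers of two in $[1,n^\gamma]$.

For normal noise the minimax rate is $(L/n)^{(m-k)/(2m+d)}$ [15], and [8] does not decide whether the Gaussian kernel can attain it. In our setting, on smooth domains, even the true optimum of the search set cannot.

THEOREM 4.2. *Under the assumptions of Theorem 3.6, let $m>k$ be an integer. There are functions $f_n$, bounded in $C^m(\overline\Omega)$, for which with probability tending to one*
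$$\min_{\theta\in\Theta}E(\theta)\ge c\,\big(L^{2k+2}/n\big)^{(m-k)/(2m+d)}.$$

*Proof.* Put $\omega=(n/L^{2k+2})^{1/(2m+d)}$ and $f_n(x)=\omega^{-m}\cos(\omega\,\mathbf e\cdot x)$, where $\mathbf e$ is a coordinate vector. Let $C_1$ be a large constant.

If $t\ge C_1/\omega$, take a segment in $\overline\Omega$ that is parallel to $\mathbf e$ and has length $R_0r=R_0Nt$. On it, $\partial_{\mathbf e}^kf_n$ alternates between $\pm\omega^{k-m}$ more than $44N+2$ times. By (3.10) and $\theta\le1/t\le\omega$, we get $E(\theta)\ge\omega^{k-m}-\omega^kn^{-9}\ge\frac12\omega^{k-m}$.

If $t<C_1/\omega$, then $r<1$, $N=L$ and $\log(1/b)\ge cL$. Lemma 3.5, with a union bound over $\Theta$, gives $E(\theta)\ge cL^{k+1}\omega^{k+d/2}n^{-1/2}=c\,\omega^{k-m}$. □

**5. Conclusions.** For large, evenly spread data sets with a fixed noise level, the one-parameter method of Ling and Ye can be made quasi-optimal for every $C^k$ function, in the maximum norm and up to the boundary. For their uniform noise on Lipschitz domains, the measure (3.1) gives the factor $3+o(1)$, and $1+o(1)$ for sufficiently smooth functions. For sub-Gaussian noise on $C^2$ domains with $d\ge2$, the measure (3.9) gives a constant factor on search sets of polylogarithmic size. All comparisons are within the Gaussian family.

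We have not shown that the factor 3 is optimal. We have not treated general noise on intervals or on domains with corners, or the error of a single operator such as the Laplacian. Formulas (3.2) and (3.9) are finite, but we give no complexity bound for (3.1) in general. The constants are not optimized, and the behaviour of both measures on small data sets remains to be tested.
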